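# Concave Minimization with a Single Square: Tilted Mirror Hyperplanes and Nearly Tight Lower Bounds under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact minimization of $\ell(x)-p(x)^2$, with $\ell$ affine and $p$ linear, over a polytope given by $m$ inequalities in $\mathbb R^n$. Assuming the Strong Exponential Time Hypothesis (SETH), we prove two lower bounds that nearly match vertex enumeration. For every $\varepsilon>0$ the problem cannot be solved in time $O(2^{(1-\varepsilon)n})$ on combinatorial $n$-cubes, nor in time $O(m^{(1-\varepsilon)n/2})$ in any sufficiently large fixed dimension $n$. The same holds for a product of two affine functions, and for an affine function plus one square root or logarithm. The main tool is unconditional. On a cube with a triangular description, an arbitrarily small tilt of half of the facets makes any given quadratic function agree, at every vertex, with a function of the form $\ell-p^2$. A similar construction works for certain deformed products of polygons.

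**Key words.** concave minimization, cone decomposition, low-rank nonconvexity, multiplicative programming, fine-grained complexity.

## 1. Introduction

This paper deals with the concave minimization problem

$$\min\{\ell(x)-p(x)^2\mid x\in P\},\qquad P=\{x\in\mathbb R^n\mid Ax\le b\},\tag{1}$$

where $P$ is a polytope, $A$ has $m$ rows, $\ell$ is affine and $p$ is linear. The Hessian has rank one, so the problem is nonlinear in a single direction.

A concave function attains its minimum over $P$ at a vertex, and so (1) can be solved by enumeration. A combinatorial $n$-cube has $2^n$ vertices. In fixed dimension $n\ge4$ a polytope has $O(m^{\lfloor n/2\rfloor})$ vertices, and they can be listed with that many arithmetic operations (McMullen, 1970; Chazelle, 1993).

Cutting plane and partition methods are designed to avoid this enumeration. In the method of Porembski (1999, 2004), however, it reappears in the bounding operation. There a cone is decomposed by pairing $t$ of its facets, the *base hyperplanes*, with $t$ *mirror hyperplanes*, and the resulting $2^t$ pseudovertices are examined one by one. It is natural to ask whether this work can be avoided when the objective is simple.

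The usual measure of simplicity is the rank of the nonlinear part (see Konno et al., 1997). There are good reasons to expect rank one to help. Problem (1) depends only on the planar image of $P$ under $x\mapsto(p(x),\ell(x))$. If $P$ is a parallelepiped or a Cartesian product of polygons, this image has at most $m$ vertices. Problems of fixed rank also admit approximation schemes for relative error (Vavasis, 1992) and polynomial smoothed bounds (Kelner and Nikolova, 2007).

On the negative side, Pardalos and Vavasis (1991) proved that (1) is $\mathcal{NP}$-hard, and Matsui (1996) did the same for the product of two linear functions. Their reductions introduce a new variable for each product of two variables and do not determine the exponent. The planar image can be very large (Murty, 1980; Amenta and Ziegler, 1999; Gärtner et al., 2013), and Bach et al. (2025) use an image inscribed in a parabola to defeat the active-set method. Such examples limit particular algorithms only. For the Euclidean norm, which has full rank, Knauer et al. (2015) exclude running time $m^{o(n)}$ under the Exponential Time Hypothesis.

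We show that, under SETH, rank one gives essentially no saving over enumeration in two settings. On combinatorial cubes the base $2$ cannot be improved. In fixed dimension the best exponent of $m$ is $n/2-o(n)$ as $n\to\infty$. Both statements concern the worst case, for exact solutions or a small fixed absolute tolerance. We know of no earlier bound for rank one that determines the exponent in either setting.

To obtain such bounds we must lower the rank while adding almost no variables or constraints. The freedom in the choice of mirror hyperplanes lets us add none. Like Pardalos and Vavasis, we square a sum with geometrically decreasing weights. We then absorb all unwanted mixed terms by tilting the mirror hyperplanes. For polygons the same effect comes from the two families of lines on a saddle surface.

Section 2 collects the basic concepts. Section 3 contains the reduction to a single square. In Section 4 we encode Boolean formulas in the vertices of our polytopes, and in Section 5 we derive the lower bounds. Section 6 discusses their scope.

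## 2. Basic Concepts

A $w$-CNF is a Boolean formula in conjunctive normal form with at most $w$ literals per clause. SETH (Impagliazzo and Paturi, 2001) states that for every $\varepsilon>0$ there is a $w$ such that satisfiability of $w$-CNFs with $N$ variables cannot be decided in time $O(2^{(1-\varepsilon)N})$. Our algorithms are deterministic. We write $\|\cdot\|$ for the maximum norm and for the induced matrix norm.

A polytope $\{x\in\mathbb R^n\mid Ax\le b\}$ is *nondegenerate* if exactly $n$ inequalities are binding at each vertex. Their index set is the *basis* of the vertex. Nondegenerate polytopes with the same bases are combinatorially equivalent.

We need two standard facts. The first is a special case of the deformed products of Amenta and Ziegler (1999).

LEMMA 2.1. *Let $P'$ and $P''=\{z\mid A''z\le b''\}$ be polytopes, and let $s$ be affine and positive on $P'$. Then*

$$\{(x,z)\mid x\in P',\ A''z\le s(x)b''\}$$

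*is a polytope. Its vertices are the points $(v',s(v')v'')$, where $v'$ and $v''$ are vertices of $P'$ and $P''$. The inequalities binding at such a point are those binding at $v'$ and at $v''$.*

*Proof.* Let $(x,z)$ be feasible. Write $x=\sum\lambda_{v'}v'$ and $z/s(x)=\sum\mu_{v''}v''$ as convex combinations of vertices. Since $s$ is affine, $(x,z)=\sum\lambda_{v'}\mu_{v''}(v',s(v')v'')$. Each point $(v',s(v')v'')$ is a vertex of the face $x=v'$. The last assertion is immediate. □

LEMMA 2.2. *Let $P=\{x\in\mathbb R^n\mid Ax\le b\}$ be a nondegenerate polytope with integer data of absolute value at most $H$. Put $\Gamma=(nH)^n$, and let $\rho=\|E\|\le 1/(6\Gamma^4)$. Then $\{x\mid (A+E)x\le b\}$ is a nondegenerate polytope with the same bases as $P$. Corresponding vertices are at distance at most $2\rho\Gamma^2$.*

*Proof.* Let $v$ be a vertex with basis $B$. By Cramer's rule $\|A_B^{-1}\|\le\Gamma$ and $\|v\|\le\Gamma$, and every nonzero slack at $v$ is at least $1/\Gamma$. Hence $A_B+E_B$ has an inverse of norm at most $2\Gamma$. The new basic solution $\tilde v$ satisfies

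$$\|\tilde v-v\|=\|(A_B+E_B)^{-1}E_Bv\|\le2\rho\Gamma^2 .$$

Each slack changes by at most $(\|A\|+\rho)2\rho\Gamma^2+\rho\Gamma\le5\rho\Gamma^3<1/\Gamma$. So $\tilde v$ is a nondegenerate vertex of the new polyhedron.

Since $P$ is bounded, each index of $B$ can be exchanged to give another basis of $P$. Thus all $n$ edges at $\tilde v$ are bounded and lead to vertices of the kind just constructed. The graph of a pointed polyhedron is connected, so there are no other vertices and no unbounded edges. □

The following object links the geometry to Boolean formulas.

DEFINITION 2.1. A *$(k,M)$-cascade* consists of sets $X_1,\dots,X_k$ of $M$ positive integers each, and affine functions

$$s_j(y)=c_{0j}+\sum_{1\le i<j}c_{ij}y_i,\qquad j=1,\dots,k+1,$$

with integers $c_{0j}\ge1$ and $c_{ij}\ge0$. For $a\in X_1\times\dots\times X_k$ the point $y(a)\in\mathbb R^k$ is defined recursively by $y_j=a_js_j(y)$. The *value* of $a$ is the integer $F(a)=s_{k+1}(y(a))$.

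For fixed $j$ the hyperplanes $y_j=as_j(y)$, $a\in X_j$, lie in one pencil. If the two extreme ones are taken as base and mirror hyperplanes, the others are partition hyperplanes of the *subdivision between the cones* of Porembski (2004). The points $y(a)$ are the $M^k$ pseudovertices created by these subdivisions.

## 3. Reduction to a Single Square

In this section $H\ge2$ bounds the absolute values of all given integers, and $n$ is the dimension of the polytope. We put $\Lambda_0=(nH)^{cn}$, where $c$ is a sufficiently large absolute integer constant.

### 3.1. TILTING MIRROR HYPERPLANES

A *triangular cube* is a polytope

$$P=\{x\in\mathbb R^n\mid 0\le x_j\le r_j(x),\ j=1,\dots,n\},\qquad r_j(x)=r_{0j}+\sum_{1\le i<j}r_{ij}x_i,$$

with integers $r_{0j}\ge1$ and $r_{ij}\ge0$. By Lemma 2.1 it is a nondegenerate combinatorial cube. Its vertices are the pseudovertices obtained by decomposing the cone $x\ge0$ with base hyperplanes $x_j=0$ and mirror hyperplanes $x_j=r_j(x)$. We keep the cone and move only the mirror hyperplanes.

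THEOREM 3.1. *Let $P$ be a triangular cube, let $g$ be any quadratic polynomial with integer coefficients, and let $\Lambda\ge\Lambda_0$ be an integer. There are explicit linear forms $e_1,\dots,e_n,p$ and an explicit affine function $\ell$ such that*

$$P_\Lambda=\{x\mid 0\le x_j\le r_j(x)+e_j(x),\ j=1,\dots,n\}$$

*is a nondegenerate polytope with the same bases as $P$. For $f=\ell-p^2$, corresponding vertices $v$ of $P$ and $\tilde v$ of $P_\Lambda$ satisfy*

$$f(\tilde v)=g(\tilde v),\qquad \|\tilde v-v\|\le\Lambda_0/\Lambda,\qquad |f(\tilde v)-g(v)|\le\Lambda_0/\Lambda.\tag{2}$$

*Proof.* Assign each quadratic monomial of $g$ to one of its variables. This gives $g=g_0+\sum_i x_ig_i$, with $g_0$ affine and $g_1,\dots,g_n$ linear. Put $T_j=\Lambda^{n+1-j}$ and define

$$e_i=-\frac1{T_i^2}\Big(g_i+\sum_{j>i}(2T_iT_j+T_j^2r_{ij})x_j\Big),$$

$$p=\sum_jT_jx_j,\qquad \ell=g_0+\sum_jT_j^2r_{0j}x_j .$$

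Let $q_j=x_j(r_j+e_j-x_j)$ be the product of the slacks of the $j$th base and mirror constraints. Expanding, we find

$$\begin{aligned}\sum_jT_j^2q_j&=\sum_jT_j^2r_{0j}x_j+\sum_{i<j}T_j^2r_{ij}x_ix_j-\sum_jT_j^2x_j^2+\sum_iT_i^2x_ie_i\\&=\sum_jT_j^2r_{0j}x_j-p^2-\sum_ix_ig_i .\end{aligned}$$

Thus we have the polynomial identity

$$\ell-p^2=g+\sum_jT_j^2q_j.\tag{3}$$

Since $T_i\ge\Lambda$ and $T_j/T_i\le1/\Lambda$ for $j>i$, every coefficient of $e_i$ is at most $3H/\Lambda$ in absolute value. Lemma 2.2 gives the assertion on the bases, and $\|\tilde v-v\|\le(nH)^{O(n)}/\Lambda$.

At every vertex of $P_\Lambda$ one constraint of each pair is therefore binding. So all $q_j$ vanish there, and (3) gives $f(\tilde v)=g(\tilde v)$. Finally, both vertices lie in a ball of radius $(nH)^{O(n)}$ about the origin, on which $g$ has Lipschitz constant $(nH)^{O(n)}$. This proves (2). □

EXAMPLE 3.1. Let $P$ be given by $0\le x_1\le1$ and $0\le x_2\le1+x_1$, and let $g=x_1x_2$. Identity (3) holds for any nonzero weights, and here $T_1=10$, $T_2=1$ suffice. With $g_1=x_2$ and $g_2=0$, the only change is that $x_1\le1$ becomes $x_1\le1-0.22x_2$. We obtain

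$$f=100x_1+x_2-(10x_1+x_2)^2 .$$

The new vertices are $(0,0)$, $(1,0)$, $(0,1)$ and $(39/61,100/61)$. Both the concave function $f$ and the indefinite function $g$ take the values $0,0,0$ and $3900/3721$ there. □

### 3.2. PRODUCTS OF POLYGONS

In fixed dimension we need factors with many vertices, and we use polygons. A product of two slacks no longer vanishes at all vertices, so we need a different quadric that survives the tilt.

Let $X$ be a set of $M$ numbers, where $M\ge4$ is even. Call an element *odd* or *even* according to its position in increasing order. The edges of the polygon $\operatorname{conv}\{(a,a^2)\mid a\in X\}$ correspond to the $M-1$ pairs of consecutive elements and to the pair of extreme elements. Since $M$ is even, each of these pairs consists of an odd element $\alpha$ and an even element $\beta$. In four variables $s,y,y',u$ consider the system

$$u-\beta y-\alpha y'+\alpha\beta s\ \begin{cases}\ge0&\text{for consecutive pairs }\{\alpha,\beta\},\\ \le0&\text{for the extreme pair.}\end{cases}\tag{4}$$

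For $y'=y$ and $s>0$ it describes the polygon scaled by $s$. Indeed, at $(y,u)=s(a,a^2)$ the left side equals $s(a-\alpha)(a-\beta)$.

The hyperplanes in (4) are tangent to the quadric $su=yy'$, as in the inequalities of McCormick (1976). Adjacent ones meet inside this quadric.

LEMMA 3.1. *If the inequalities (4) of two adjacent edges are both binding, then $su=yy'$.*

*Proof.* Suppose the edges share the odd element $\alpha$ and have even elements $\beta\ne\bar\beta$. Subtracting the two equations gives $(\beta-\bar\beta)(y-\alpha s)=0$. Hence $y=\alpha s$, and then $u=\alpha y'$. If the edges share the even element $\beta$, we obtain in the same way $y'=\beta s$ and $u=\beta y$. In both cases $su=yy'$. □

Now let a $(k,M)$-cascade be given, with $M\ge4$ even. Put $n=2k$ and $x=(y_1,u_1,\dots,y_k,u_k)$. For linear forms $e=(e_1,\dots,e_k)$ in $x$, define $P(e)$ by imposing, for each $j$, the system (4) for $X_j$ with

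$$(s,y,y',u)=\big(s_j(y),\ y_j,\ y_j-e_j(x),\ u_j\big).$$

These are $kM$ linear inequalities in $x$.

We apply Lemma 2.1 to $P(0)$ for $j=1,\dots,k$ in turn. At step $j$ the earlier coordinates $y_i$ are positive, so $s_j\ge1$. It follows that $P(0)$ is nondegenerate and combinatorially a product of $k$ polygons with $M$ vertices each. Its vertices are indexed by $a\in X_1\times\dots\times X_k$, and the vertex with index $a$ has $y$-part $y(a)$.

THEOREM 3.2. *Let a $(k,M)$-cascade be given with $M\ge4$ even. Let $g$ be any quadratic polynomial in $y_1,\dots,y_k$ with integer coefficients, and let $\Lambda\ge\Lambda_0$ be an integer. There are explicit linear forms $e_1,\dots,e_k,p$ and an explicit affine function $\ell$ such that $P(e)$ is a nondegenerate polytope with the same bases as $P(0)$. For $f=\ell-p^2$, corresponding vertices $v$ of $P(0)$ and $\tilde v$ of $P(e)$ satisfy (2).*

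*Proof.* Write $g=g_0+\sum_iy_ig_i$ as before. Put $T_j=\Lambda^{k+1-j}$ and define

$$e_i=-\frac1{T_i^2}\Big(g_i+\sum_{j>i}\big(2T_iT_jy_j+T_j^2c_{ij}u_j\big)\Big),$$

$$p=\sum_jT_jy_j,\qquad \ell=g_0+\sum_jT_j^2c_{0j}u_j .$$

This time let $q_j=s_ju_j-y_j(y_j-e_j)$. Then

$$\begin{aligned}\sum_jT_j^2q_j&=\sum_jT_j^2c_{0j}u_j+\sum_{i<j}T_j^2c_{ij}y_iu_j-\sum_jT_j^2y_j^2+\sum_iT_i^2y_ie_i\\&=\sum_jT_j^2c_{0j}u_j-p^2-\sum_iy_ig_i ,\end{aligned}$$

so identity (3) holds again.

The data of $P(0)$ are integers bounded by $H^3$. Passing to $P(e)$ adds a form $\pm\alpha e_j$ to each row, which changes each matrix entry by at most $3H^2/\Lambda$. By Lemma 2.2 the bases are preserved. Hence at each vertex of $P(e)$, and for each $j$, the inequalities of two adjacent edges are binding. Lemma 3.1 shows that all $q_j$ vanish there, and (3) gives $f(\tilde v)=g(\tilde v)$. The two estimates in (2) follow as in Theorem 3.1. □

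In both constructions the cascade lets earlier coordinates act on later ones. The tilts cancel the resulting mixed terms from the opposite direction, where the weights make them small. They therefore lower the rank without disturbing the values that the cascade computes.

## 4. Encoding of Formulas

We now show that a cascade with $M^k$ choices can represent a formula with almost $\log_2M^k$ variables.

The method of packing bits by Chinese remaindering and then listing the acceptable values is due to Williams (2018) and Chen (2020). Saha et al. (2026) introduced number fields into such reductions, following OpenAI's work on unit distances, in order to treat inner products in arbitrarily slowly growing dimension. We need a version for polynomials of higher degree with one integer per bit vector, and we prove it in full. For related codes from number fields see Guruswami (2003).

### 4.1. ARITHMETIC CODES

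We regard $\{0,1\}^L$ as a subset of the ring $\mathbb Z^L$ with coordinatewise operations.

DEFINITION 4.1. Let $d,\theta\ge2$ be integers. An *$(L,d,\theta)$-code* with modulus $Q$ is a map $\varphi:\{0,1\}^L\to\{1,\dots,Q\}$ with the following property. If $G$ is an integer polynomial of degree at most $d$, in any number $r$ of variables, and the absolute values of its coefficients sum to at most $\theta$, then

$$G(\varphi(z_1),\dots,\varphi(z_r))\equiv0\pmod Q\quad\Longrightarrow\quad G(z_1,\dots,z_r)=0\text{ in }\mathbb Z^L$$

for all $z_1,\dots,z_r\in\{0,1\}^L$.

We use two published results.

The first is the Golod–Shafarevich criterion with split primes (see Tsfasman and Vlăduţ, 2002). Let $S$ be a finite set of prime ideals of a number field. Let $d_C$ and $d_U$ be the 2-ranks of its $S$-class group and its $S$-unit group. If $d_C\ge2+2\sqrt{d_U+1}$, then the maximal unramified pro-2 extension in which $S$ splits completely is infinite.

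We apply this to $\mathbb Q(\sqrt{-m_0})$, where $m_0\equiv7\pmod 8$ is a fixed product of twenty distinct odd primes. The prime 2 splits in this field, and we let $S$ consist of its two factors. Genus theory gives $d_C\ge19-2$, while $d_U=3$, so the criterion applies. An infinite pro-2 group has open subgroups of every index $2^i$. Hence, with $R=\sqrt{m_0}$, for each $D=2,4,8,\dots$ there is a number field of degree $D$ and absolute discriminant $R^D$ in which 2 splits completely.

The second result is the transference theorem of Banaszczyk (1993). For a Euclidean lattice of rank $D$, the covering radius times the length of a shortest nonzero dual vector is at most $D/2$.

LEMMA 4.1. *There is an $(L,d,\theta)$-code with modulus $Q\le2(\theta^3R^2)^{dL}$.*

*Proof.* Take a field as above with $L\le D\le2L$. Let $\mathcal O$ be its ring of integers and $\mathfrak p_1,\dots,\mathfrak p_D$ the primes over 2. Then $\mathcal O/\mathfrak p_i^\nu\cong\mathbb Z/2^\nu\mathbb Z$ for all $\nu\ge1$.

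Give $\mathcal O$ the Euclidean norm $(\sum_\iota|\iota\zeta|^2)^{1/2}$, where $\iota$ runs over the $D$ complex embeddings. The dual lattice is the complex conjugate of the inverse different. A nonzero element of the inverse different has field norm at least $R^{-D}$ in absolute value. By the inequality of arithmetic and geometric means its length is at least $\sqrt D/R$. So the covering radius of $\mathcal O$ is at most $R\sqrt D/2$ (cf. Bayer-Fluckiger, 2006).

Choose $\mu$ with $\theta<2^\mu\le2\theta$. For each $z\in\{0,1\}^L$ choose $\zeta(z)\in\mathcal O$ congruent to the $i$th entry of $z$ modulo $\mathfrak p_i^\mu$, for $i=1,\dots,L$. After subtracting a nearest element of $2^\mu\mathcal O$ we have

$$\frac1D\sum_\iota|\iota\zeta(z)|^2\le(\theta R)^2.\tag{5}$$

Let $G$ be as in Definition 4.1 and put $\eta=G(\zeta(z_1),\dots,\zeta(z_r))$. Then $\eta$ is a sum of at most $\theta$ terms $\pm\zeta_1\cdots\zeta_d$, in which each factor is some $\zeta(z)$ or 1. Since $2/d\le1$,

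$$|\iota\eta|^{2/d}\le\sum_{\text{terms}}\prod_{i=1}^d|\iota\zeta_i|^{2/d}\le\sum_{\text{terms}}\frac1d\sum_{i=1}^d|\iota\zeta_i|^2 .$$

By (5) the average of $|\iota\eta|^{2/d}$ over $\iota$ is at most $\theta^3R^2$. Comparing it with the geometric mean gives

$$|\operatorname{Norm}\eta|\le(\theta^3R^2)^{dD/2}\le(\theta^3R^2)^{dL}.\tag{6}$$

Let $Q=2^\nu$ be the least power of two exceeding the right side of (6). Define $\varphi(z)\in\{1,\dots,Q\}$ by $\varphi(z)\equiv\zeta(z)\pmod{\mathfrak p_1^\nu}$.

Suppose that $G(\varphi(z_1),\dots,\varphi(z_r))\equiv0\pmod Q$. Then $\eta\in\mathfrak p_1^\nu$, so $Q$ divides $\operatorname{Norm}\eta$, and (6) forces $\eta=0$. Reducing modulo $\mathfrak p_i^\mu$ shows that the $i$th entry of $G(z_1,\dots,z_r)$ is divisible by $2^\mu$. Its absolute value is at most $\theta$, so it is zero. □

The codes can be found without computing in number fields.

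LEMMA 4.2. *For fixed $d$, the table of an $(L,d,\theta)$-code with modulus $\theta^{O(L)}$ can be computed in time $\theta^{O(L)}$.*

*Proof.* Let $L_0$ be the least positive integer with $L_02^{L_0}\ge L$. Then $L_0\le L$ and $L_02^{L_0}\le4L$. We search for a code $\varphi_0$ of length $L_0$ whose modulus $Q_0$ obeys the bound of Lemma 4.1. There are $\theta^{O(L_02^{L_0})}=\theta^{O(L)}$ candidates.

To test a candidate, consider all pairs

$$\big(G(\varphi_0(z_1),\dots,\varphi_0(z_r))\bmod Q_0,\ \ G(z_1,\dots,z_r)\big).$$

They are the sums of at most $\theta$ pairs coming from signed monomials, of which there are $2^{O(L_0)}$. They lie in a set of size $Q_0(2\theta+1)^{L_0}$. So they can be listed in $\theta$ rounds, and the test takes time $\theta^{O(L_0)}$.

Put $J=\lceil L/L_0\rceil$ and $U=\theta Q_0^d$. A code is injective, so $U\ge2^{L_0}\ge J$. Since $U\ge8$, the standard lower bound for the prime counting function gives distinct primes $\pi_1,\dots,\pi_J$ in $(U,U^3]$. Their product $Q$ is $\theta^{O(L)}$.

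Cut $z\in\{0,1\}^L$ into blocks $z^{(1)},\dots,z^{(J)}$ of length $L_0$, padding with zeros. Define $\varphi(z)\in\{1,\dots,Q\}$ by $\varphi(z)\equiv\varphi_0(z^{(i)})\pmod{\pi_i}$ for all $i$.

Suppose that $G(\varphi(z_1),\dots,\varphi(z_r))\equiv0\pmod Q$. Then the integer $G(\varphi_0(z_1^{(i)}),\dots,\varphi_0(z_r^{(i)}))$ is divisible by $\pi_i$ and has absolute value at most $U$. It is therefore zero. Since $\varphi_0$ is a code, $G(z_1,\dots,z_r)$ vanishes on the $i$th block, for every $i$. □

### 4.2. FROM CLAUSES TO CASCADES

We use the sparsification lemma (Impagliazzo et al., 2001; Calabro et al., 2006). For all $w$ and $\delta'>0$ there is a $\Delta$ with the following property. A $w$-CNF with at most $N$ variables can be written, in time $2^{\delta'N}N^{O(1)}$, as a disjunction of at most $2^{\delta'N}$ $w$-CNFs on the same variables, in each of which every variable occurs in at most $\Delta$ clauses.

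PROPOSITION 4.1. *For all $w\ge3$ and $0<\delta<1$ there is a $k_0$ such that the following holds. Let $k\ge k_0$, $h\ge1$, $M=2^h$ and $V=M^k$. From a $w$-CNF with at most $(1-\delta)kh$ variables one can compute, in time $O(V^\delta)$, a list of pairs, each consisting of a $(k,M)$-cascade and an integer $\tau$. All numbers have $O(h\log k)$ bits. The formula is satisfiable if and only if $F(a)=\tau$ for some pair and some $a$. The implied constants depend only on $w$ and $\delta$.*

*Proof.* Apply the sparsification lemma with $N=kh$ and $\delta'=\delta/3$, and treat each resulting formula separately. We may assume that no clause is empty or contains a variable twice.

*Step 1: Groups of variables.* Color the variables greedily with colors $1,\dots,W$, where $W=w\Delta$, so that variables in a common clause have different colors. Cut each color class into groups of at most $h$ variables. This needs at most $(1-\delta)k+W$ groups, which is at most $k$ for large $k_0$. Add dummy variables to obtain exactly $k$ groups of $h$ variables, giving new groups the color $W$.

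Number the groups $1,\dots,k$ in order of color. Add a source $0$ of color $0$ and a sink $k+1$ of color $W+1$. Call $(i,j)$ an *arc* if $i$ has a smaller color than $j$. A clause meeting the groups $j_1<\dots<j_r$ determines the path $0,j_1,\dots,j_r,k+1$ along arcs.

*Step 2: Classes of clauses.* Each clause meets at most $w$ groups, and each group meets at most $\Delta h$ clauses. So we can divide the clauses greedily into $L=w\Delta h$ classes such that no two clauses of one class meet the same group.

For an arc $(i,j)$, let $\gamma_{ij}\in\{0,1\}^L$ mark the classes containing a clause whose path uses this arc. For an assignment $\sigma_j$ to group $j$, let $\xi_j(\sigma_j)\in\{0,1\}^L$ mark the classes containing a clause that has a literal in group $j$ which is false under $\sigma_j$.

Introduce a variable $C_{ij}$ for each arc and a variable $Z_j$ for each group. Define

$$\Phi(C,Z)=\sum C_{0j_1}Z_{j_1}C_{j_1j_2}\cdots Z_{j_r}C_{j_r,k+1},$$

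where the sum runs over all paths from $0$ to $k+1$, including the single arc $(0,k+1)$. A path visits each color at most once. So $\Phi$ has degree at most $d=2W+1$ and at most $(k+1)^W$ monomials.

The paths of the clauses in one class have no common inner node. Hence a path all of whose arcs are marked for a class is the path of a single clause of that class. It follows that each entry of $\Phi(\gamma,\xi(\sigma))\in\mathbb Z^L$ counts the clauses of the corresponding class that are false under $\sigma=(\sigma_1,\dots,\sigma_k)$. Thus

$$\sigma\text{ satisfies the formula}\iff\Phi(\gamma,\xi(\sigma))=0.\tag{7}$$

*Step 3: The cascade.* Put $\theta=2(k+1)^W$. By Lemma 4.2 compute an $(L,d,\theta)$-code $\varphi$ with modulus $Q$. Set $c_{ij}=\varphi(\gamma_{ij})$ for arcs and $c_{ij}=0$ otherwise. Since $(0,j)$ is always an arc, $c_{0j}\ge1$.

Read $\sigma_j$ as an integer in $\{0,\dots,M-1\}$, and let $X_j$ consist of the $M$ distinct positive integers

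$$a_j(\sigma_j)=\varphi(\xi_j(\sigma_j))+Q\sigma_j .$$

Expanding the recursion of Definition 2.1 gives $F(a)=\Phi(c,a)$. Consequently

$$0\le F(a)\le\theta(MQ)^d,\qquad F(a(\sigma))\equiv\Phi\big(\varphi(\gamma),\varphi(\xi(\sigma))\big)\pmod Q.\tag{8}$$

*Step 4: The targets.* Consider the residues $\varphi(z_1)\cdots\varphi(z_r)\bmod Q$ with $r\le d$ and $z_1\cdots z_r=0$ in $\mathbb Z^L$. Let $\mathcal T$ be the set of sums, modulo $Q$, of at most $\theta/2$ such residues, with repetitions allowed. It can be computed in time polynomial in $\theta$, $Q$ and $2^{dL}$.

If $\sigma$ is satisfying, then every monomial of $\Phi(\gamma,\xi(\sigma))$ vanishes, because the monomials are nonnegative vectors. By (8), $F(a(\sigma))\bmod Q$ lies in $\mathcal T$.

Conversely, suppose that this residue lies in $\mathcal T$. Then it equals $G(\varphi(z_1),\varphi(z_2),\dots)\bmod Q$, where $G$ is a sum of at most $\theta/2$ monomials of degree at most $d$ in new variables, and $G(z_1,z_2,\dots)=0$. Definition 4.1, applied to $\Phi-G$, gives $\Phi(\gamma,\xi(\sigma))=0$. By (7), $\sigma$ is satisfying.

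We therefore pair the cascade with every integer $\tau\in[0,\theta(MQ)^d]$ whose residue lies in $\mathcal T$.

For each sparse formula, the numbers produced, the number of pairs and the running time are all bounded by $\theta^{O(L)}=k^{O(h)}=V^{O((\log k)/k)}$. For large $k_0$ this is at most $V^{\delta/3}$. The total time is then $O(V^\delta)$. □

## 5. Lower Bounds

We say that an instance of (1) has *type $(k,1)$* if $P$ is a combinatorial cube in $\mathbb R^k$ given by $2k$ inequalities. For $h\ge2$ it has *type $(k,h)$* if $P\subset\mathbb R^{2k}$ is given by $k2^h$ inequalities and is combinatorially a product of $k$ polygons with $2^h$ vertices each. In both cases $P$ has $V=2^{kh}$ vertices.

THEOREM 5.1. *Assume SETH. For every $\varepsilon>0$ there are constants $k_1$ and $C$ with the following property. Let $k(N)\ge k_1$ and $h(N)\ge1$ be integers, computable in time polynomial in $N$, with $k(N)h(N)/N\to1$. Then no algorithm decides in time $O(V^{1-\varepsilon})$ whether the optimal value of (1) is negative, for all instances of the types $(k(N),h(N))$. This remains true if the coefficients are integers of at most $Ck^4h$ bits and the optimal value is known to lie outside $(-\frac12,\frac12)$.*

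*Proof.* We may assume $\varepsilon\le1/2$. Put $\delta=\varepsilon/8$. By SETH there is a $w\ge3$ such that satisfiability of $w$-CNFs with $N'$ variables cannot be decided in time $O(2^{(1-\varepsilon/2)N'})$. Take $k_1$ at least as large as the constant $k_0$ of Proposition 4.1.

Suppose that the algorithm exists. Given a $w$-CNF with $N'$ variables, put $N=\lceil(1+2\delta)N'\rceil$, $k=k(N)$ and $h=h(N)$. For large $N'$,

$$N'\le(1-\delta)kh\qquad\text{and}\qquad kh\le(1+3\delta)N'.$$

Compute the list of Proposition 4.1. For each pair in the list define

$$g(y)=2\big(s_{k+1}(y)-\tau\big)^2-1 .$$

Then $g(y(a))=-1$ if $F(a)=\tau$, and $g(y(a))\ge1$ otherwise.

If $h\ge2$, apply Theorem 3.2 with $\Lambda=2\Lambda_0$.

If $h=1$, write $X_j=\{\alpha_j,\beta_j\}$ with $\alpha_j<\beta_j$. By Lemma 2.1 the polytope given by $\alpha_js_j(y)\le y_j\le\beta_js_j(y)$, $j=1,\dots,k$, has the vertices $y(a)$. Substitute $x_j=y_j-\alpha_js_j(y)$. By induction each $y_j$ is an affine function of $x_1,\dots,x_j$ with nonnegative integer coefficients. So the polytope becomes a triangular cube with $r_j=(\beta_j-\alpha_j)s_j$. Apply Theorem 3.1 with $\Lambda=2\Lambda_0$.

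In both cases we obtain an instance of (1) of type $(k,h)$. Its objective is concave, so the minimum is attained at a vertex. By (2) the optimal value is at most $-1/2$ if $F$ takes the value $\tau$, and at least $1/2$ otherwise.

The data passed to Section 3 have $O(kh\log k)$ bits, including the growth caused by the substitution. Hence $\log\Lambda=O(k^2h\log k)$. After multiplying the inequalities by $T_1^2=\Lambda^{2k}$, all coefficients are integers of $O(k^3h\log k)$ bits. The instance is built in time polynomial in $k$ and $2^h$, which is $O(V^{1/2})$ for large $k_1$.

Running the supposed algorithm on all instances decides satisfiability in time $O(V^{1+\delta-\varepsilon})$. Since

$$(1+\delta-\varepsilon)(1+3\delta)\le1+4\delta-\varepsilon=1-\varepsilon/2,$$

this contradicts the choice of $w$. □

The bounds announced in the introduction are the two extreme cases.

COROLLARY 5.1. *Assume SETH, and let $\varepsilon>0$.*

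1. *Problem (1) cannot be solved in time $O(2^{(1-\varepsilon)n})$ on combinatorial $n$-cubes given by $2n$ inequalities, even with integer coefficients of length polynomial in $n$.*
2. *There is an $n_0$ such that for every fixed $n\ge n_0$, problem (1) in $\mathbb R^n$ cannot be solved in time $O(m^{(1-\varepsilon)n/2})$, even with integer coefficients of $O(\log m)$ bits. The implied constants may depend on $n$ and $\varepsilon$.*

*Both statements also hold for solutions with absolute error at most $1/4$ in the objective.*

*Proof.* We may assume $\varepsilon<1$. For the first statement take $h=1$ and $k=\max\{k_1,N\}$.

For the second take $k=\lfloor n/2\rfloor$ and $h=\max\{2,\lceil N/k\rceil\}$. If $n$ is odd, add a variable restricted to $[0,1]$. Then $m\le k2^h+2$, and for $k\ge1/\varepsilon$ we have $m^{(1-\varepsilon)n/2}=O(V^{1-\varepsilon/2})$. Apply Theorem 5.1 with $\varepsilon/2$.

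An error of $1/4$ does not change the sign of a value outside $(-\frac12,\frac12)$. □

Theorem 5.1 is nearly sharp between these cases as well. A polytope in $\mathbb R^{2k}$ with $kM$ facets has at most $2\binom{kM}{k}\le2(eM)^k$ vertices (McMullen, 1970). This is $V^{1+o(1)}$ whenever $M=2^h\to\infty$.

The square can be replaced by other nonlinearities.

COROLLARY 5.2. *Assume SETH. The two time bounds of Corollary 5.1 also hold, with rational coefficients of the same order of length, for deciding whether the minimum of any of the following objectives is below a given rational number. Here $\ell_1$ and $\ell_2$ are affine.*

1. *$\ell_1+\psi(\ell_2)$, where $\psi$ is a fixed function of class $C^3$ near a rational point $t_0$, the numbers $\psi(t_0),\psi'(t_0),\psi''(t_0)$ are rational, and $\psi''(t_0)<0$. Examples are $\sqrt t$, $\ln t$ and $-1/t$, with $t_0=1$.*
2. *$\ell_1\ell_2$, with both factors positive on $P$.*

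*Proof.* In the instances constructed above we have $|\ell|,|p|\le B$ on $P$, for a computable $B\ge1$ of $O(k^4h)$ bits. Put $f=\ell-p^2$ and $\kappa=-\psi''(t_0)/2>0$. For small $\rho>0$, uniformly on $P$,

$$\kappa\rho^2\ell-\psi'(t_0)\rho p+\psi(t_0+\rho p)=\psi(t_0)+\kappa\rho^2f+O(\rho^3B^3),$$

$$(1+\rho p)(1-\rho p+\rho^2\ell)=1+\rho^2f+\rho^3p\ell .$$

Take $\rho=1/(C'B^3)$ with a large integer constant $C'$. Since $|\min f|\ge1/2$, the minimum of the first function is below $\psi(t_0)$ exactly when $\min f<0$. The same holds for the second function with threshold 1, and both of its factors are positive. □

## 6. Concluding Remarks

The hard cubes of Corollary 5.1 arise from decomposing the cone $x\ge0$ to depth $n$ along prescribed mirror hyperplanes. Deciding whether all pseudovertices lie in the level set $\{f\ge0\}$ is exactly the problem that was shown to be hard. Under SETH, therefore, the cost $2^t$ of this test at depth $t$ cannot in general be lowered to $2^{(1-\varepsilon)t}$, even for an objective with a single square.

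The results have limits. The objective has a very large range on our polytopes, so the bounds do not conflict with approximation schemes for relative error. In fixed dimension the exponent is determined only up to $o(n)$, and nothing is claimed for small $n$. In terms of $m$ alone we exclude time $O(2^{(1-\varepsilon)m/2})$, whereas a polytope with $m$ facets can have about $((1+\sqrt5)/2)^m$ vertices. We leave the best base in $m$ open.
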